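\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,array}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\bA}{{\bm A}}
\newcommand{\bH}{{\bm H}}
\newcommand{\bI}{{\bm I}}
\newcommand{\bQ}{{\bm Q}}
\newcommand{\bmm}{{\bm m}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bw}{{\bm w}}
\newcommand{\bx}{{\bm x}}
\newcommand{\bbeta}{{\bm\beta}}
\newcommand{\btheta}{{\bm\theta}}
\newcommand{\trH}{\mathsf{Tr}[\bH]}
\newcommand{\ssgd}{\sigma_{\mathsf{sgd}}}
\newcommand{\edim}{d_{\mathsf{eff}}}
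\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}

\title{\textbf{One Energy Balance Shows That}\\
\textbf{Correlated Noise Beats Independent Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private learning algorithm can cancel some of its own noise by correlating it across iterations. \citet{cc24} quantified this gain for linear regression. The stationary error caused by independent noise grows with the dimension, whereas an explicit choice of correlations depends on the effective dimension and is optimal up to logarithmic factors. Their proof expands the iterates into infinitely many linear time-invariant systems and evaluates the outcome with elliptic integrals. We give an elementary, self-contained proof of the whole theorem. A single telescoping sum determines the stationary error of any noise coefficients to within a factor of two, and each of the three claims then takes a few lines. The proof gives explicit constants and drops one of the two fourth-moment assumptions of the original analysis.
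\end{abstract}

\section{Introduction}

Models trained on sensitive data are commonly protected by differential privacy \citep{dmns}. The standard training algorithm, DP-SGD \citep{abadi}, perturbs every gradient with fresh Gaussian noise. The DP-FTRL family \citep{kairouz,denisov} also adds a linear combination of the earlier noise vectors, so that later steps can undo part of what earlier steps injected.

\citet{cc24} proved that this helps. Their main theorem treats linear regression without gradient clipping. It determines the stationary error of independent noise, gives a much smaller bound for an explicit family of correlations, and shows that no other Toeplitz correlations do substantially better. The statement is short, but its proof occupies a long appendix. Is there an \textbf{elementary proof}? Can \textbf{one argument} give both the upper and the lower bounds?

We provide such a proof by (1) tracking the squared norm of the response to one step's noise, and (2) comparing the resulting expression directly with the sensitivity, with no need to evaluate it.

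\subsection{Problem Setup and Background}\label{sec:setup}

The data $(\bx_t,y_t)\in\mathbb R^d\times\mathbb R$ are i.i.d.\ copies of $(\bx,y)$, and the objective is
\[
F(\btheta)=\tfrac12\,\E\,(y-\inp{\btheta}{\bx})^2 .
\]
Its Hessian $\bH=\E[\bx\bx^\top]$ has eigenvalues $L=\lambda_1\ge\dots\ge\lambda_d=\mu>0$, and its effective dimension is $\edim=\trH/L$. We write $\btheta_\star$ for the minimizer and $\xi=y-\inp{\btheta_\star}{\bx}$ for the residual.

Fix a starting point $\btheta_0$, a learning rate $\eta>0$, and real noise coefficients $\bbeta=(\beta_0,\beta_1,\dots)$. The \textbf{Noisy-FTRL} iteration is
\begin{equation}\label{eq:alg}
\btheta_{t+1}=\btheta_t-\eta\Big((\inp{\btheta_t}{\bx_t}-y_t)\,\bx_t+\sum_{s=0}^t\beta_{t-s}\bw_s\Big),
\end{equation}
where the $\bw_s\sim\mathcal N(\bm0,\sigma^2\bI)$ are independent of each other and of the data. The quantity of interest is the \textbf{asymptotic suboptimality}
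\[
F_\infty(\bbeta)=\lim_{T\to\infty}\E\,[F(\btheta_T)-F(\btheta_\star)] .
\]

\mypar{Sensitivity}
For a formal power series $f(z)=\sum_{t\ge0}f_tz^t$, put $\norm f^2=\sum_tf_t^2\in[0,\infty]$. Let $B(z)=\sum_t\beta_tz^t$. The $T$-step sensitivity $\gamma_T(\bbeta)$ is the largest column norm of the inverse of the $T\times T$ lower-triangular Toeplitz matrix $(\beta_{t-s})$. This inverse is again lower-triangular Toeplitz. Its first column, which is the longest, lists the first $T$ coefficients of $1/B$. The limiting sensitivity and the noise variance are therefore
\begin{equation}\label{eq:sens}
\gamma_\infty(\bbeta):=\lim_{T\to\infty}\gamma_T(\bbeta)=\norm{1/B},
\qquad
\sigma^2:=\frac{G^2\gamma_\infty(\bbeta)^2}{2\rho}.
\end{equation}
This variance would ensure $\rho$-zero concentrated differential privacy if gradients were clipped to norm $G$ \citep{denisov,bun}. The iteration \eqref{eq:alg} does not clip, so here $G$ and $\rho$ are simply positive parameters. When $\beta_0=0$ or $\norm{1/B}=\infty$, no finite variance suffices and $F_\infty(\bbeta)=\infty$ by convention.

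\mypar{Two choices of coefficients}
\textbf{Noisy-SGD} uses $\bbeta^{\mathsf{sgd}}=(1,0,0,\dots)$, so that $B=1$. The \textbf{$\nu$-Noisy-FTRL} algorithm of \citet{cc24} uses
\[
\hat\beta^\nu_t=(-1)^t\binom{1/2}{t}(1-\nu)^t,
\qquad\text{that is,}\qquad
B(z)=\sqrt{1-(1-\nu)z}\,.
\]

\subsection{Motivation}

The separation between these algorithms is surveyed in the monograph of \citet{monograph}. We know of no proof other than the original one, whose length has two sources.

\mypar{The random design}
With exact gradients, the iterates are a fixed linear function of the noise and their error has a closed form; see, e.g., \citet[Thm.~4.1]{gu}. In \eqref{eq:alg}, however, each step multiplies the error by a random matrix. \citet[\S C.2]{cc24} handle this with the perturbation expansion of \citet{aguech} and \citet{bach}. They write the iterate as an infinite sum of outputs of linear time-invariant systems, bound the covariance of each through its transfer function, and show that the remainder vanishes. Their lower bound requires a separate decorrelation argument (\S C.3).

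\mypar{The error of the square-root coefficients}
That analysis ends in an integral over frequencies. For $\nu$-Noisy-FTRL, it is reduced to complete elliptic integrals of the first and third kinds, whose asymptotics are then quoted (\S C.4 and Appendix~F there).

\mypar{Our approach}
In expectation, a noiseless stochastic gradient step lowers the squared Euclidean distance to $\btheta_\star$ by about $4\eta$ times the suboptimality. In the long run, this loss must equal the squared distance that the noise supplies. The key point is that \emph{the supply is the same for stochastic gradients as for exact gradients}. It can thus be written down at once, and it determines $F_\infty$ without any bound on a covariance matrix.

The ingredients have precedents. Energy balances are a classical route to the steady-state error of adaptive filters \citep{yousef}. For SGD with independent noise, \citet[Lemmas 2 and 3]{jain} use the same one-step inequality and orthogonal decomposition as we do, and take the trace of the covariance recursion to prove that the covariance converges. The closest precedent is in \citet[\S D.3]{cc24} itself, where that convergence argument is extended to correlated noise. The trace is used there only to show boundedness, but its limit is equivalent to our balance. Our contribution is to observe that this balance can replace the whole expansion, to derive it by a short conditional-variance argument, and to remove the integrals that follow. Our estimate of the sensitivity is the usual Wallis-type bound for square-root factorizations \citep[cf.][]{fichtenberger,kalinin}.

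\subsection{Our Contributions}

\mypar{An elementary proof of the separation}
We prove all three parts of the main theorem of \citet[Thm.~2.2]{cc24}, including the existence of the limit $F_\infty$. The proof is contained in \S\ref{app:setup}--\S\ref{app:main} and invokes no result from the works above. Table~\ref{tab:compare} compares it with the original.

\mypar{Weaker assumptions}
The appendix of \citet{cc24} proves two-sided bounds for general coefficients and non-Gaussian data. We recover these with only the first of its two fourth-moment conditions (Theorem~\ref{thm:balance}).

\mypar{A sharper lower bound}
As a supplement, we show that a squared logarithm like the one in the upper bound is unavoidable (Proposition~\ref{prop:log}).

\begin{table}[t]
\centering\small
\caption{\small The tools used in each step of the two proofs.}\label{tab:compare}
\medskip
\renewcommand{\arraystretch}{1.3}
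\begin{tabular}{>{\raggedright\arraybackslash}p{3.9cm}>{\raggedright\arraybackslash}p{5.9cm}>{\raggedright\arraybackslash}p{4.6cm}}
\toprule
\textbf{Step}&\textbf{Original proof}&\textbf{This proof}\\
\midrule
Upper bound for given $\bbeta$&Infinite expansion, transfer functions, covariance and remainder bounds&One telescoping sum\\
Lower bound for given $\bbeta$&Decorrelation lemmas&The same sum\\
Lower bound over all $\bbeta$&Cauchy--Schwarz over frequencies&Constant terms of two series\\
$\nu$-Noisy-FTRL&Elliptic integrals of two kinds&A geometric series and a telescoping product\\
\bottomrule
\end{tabular}
\end{table}

\section{Analysis by Energy Balance}

We first identify the relevant quantity in an example with no multiplicative randomness, and then state the theorem.

\subsection{Conceptual Overview: Regression in One Dimension}\label{sec:overview}

Let $d=1$, let $x=\pm\sqrt\lambda$ with equal probability, and let $\xi=0$. Each step multiplies the error by the constant $a=1-\eta\lambda$, where we assume $|a|<1$. At age $k$, a noise draw $w$ contributes $-\eta w\sum_{i\le k}\beta_ia^{k-i}$ to the error. This sum is the $k$th coefficient of $B(z)/(1-az)$. Different draws are independent, so
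\begin{equation}\label{eq:1d}
F_\infty(\bbeta)=\frac{\lambda\eta^2\sigma^2}{2}\norm{\frac{B}{1-az}}^2
=\frac{\eta\sigma^2}{4-2\eta\lambda}\cdot(1-a^2)\norm{\frac{B}{1-az}}^2 .
\end{equation}
The factor $1-a^2$ is the fraction of the squared error, or \emph{energy}, that one gradient step removes. Thus $(1-a^2)\norm{B/(1-az)}^2$ is the energy removed over the lifetime of a unit impulse, and hence also the energy that the impulse supplies. In $d$ dimensions we sum over the eigen-directions of $\bH$ and define
\begin{equation}\label{eq:N}
N(\bbeta)=\sum_{j=1}^d(1-a_j^2)\norm{\frac{B}{1-a_jz}}^2,
\qquad a_j=1-\eta\lambda_j .
\end{equation}
A random design moves energy between the eigen-directions, but we will see that it leaves the total supply unchanged.

\subsection{Asymptotic Suboptimality for Linear Regression}

\begin{theorem}[Theorem 2.2 of \citealp{cc24}, with explicit constants]\label{thm:main}
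Let $\bx\sim\mathcal N(\bm0,\bH)$ and let $\xi\sim\mathcal N(0,\ssgd^2)$ be independent of $\bx$. Run \eqref{eq:alg} from any $\btheta_0$ with $0<\eta\le1/(3\,\trH)$ and the noise variance \eqref{eq:sens}.
\begin{enumerate}
\item[(a)] \textbf{Noisy-SGD.} With $S=\tfrac12\eta dG^2\rho^{-1}+\eta\ssgd^2\trH$, we have
\[
S/4\le F_\infty(\bbeta^{\mathsf{sgd}})\le S/2 .
\]
\item[(b)] \textbf{$\nu$-Noisy-FTRL.} For every $0<\nu\le\eta\mu$,
\[
F_\infty(\hat\bbeta^\nu)\le\Big(\tfrac92\,\eta^2G^2\rho^{-1}\log^2\tfrac1\nu+\tfrac12\,\eta\ssgd^2\Big)\trH .
\]
\item[(c)] \textbf{Lower bound.} For every $\bbeta\in\ell^2$, and in particular every $\bbeta\in\ell^1$,
\[
F_\infty(\bbeta)\ge\Big(\tfrac18\,\eta^2G^2\rho^{-1}+\tfrac14\,\eta\ssgd^2\Big)\trH .
\]
\end{enumerate}
\end{theorem}

In \S\ref{app:balance} we show that $F_\infty(\bbeta)$ lies between one quarter and one half of $\eta\,(\ssgd^2\trH+\sigma^2N(\bbeta))$. In \S\ref{app:main} we estimate $N(\bbeta)$ in each of the three cases.

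\mypar{Dimension versus effective dimension}
For independent noise, every term of \eqref{eq:N} equals $1$, however small $\lambda_j$ is. For $\nu$-Noisy-FTRL, the norm in the $j$th term is at most twice the sensitivity. The factor $1-a_j^2\le2\eta\lambda_j$ then survives, and the sum scales with $\trH=L\edim$.

\mypar{The squared logarithm}
Proposition~\ref{prop:log} improves the privacy term in (c) by a factor of order $\log^2(1/(\eta L))$. If $L/\mu\le(\eta L)^{-p}$, then $\log(1/(\eta\mu))\le(1+p)\log(1/(\eta L))$. In that case the choice $\nu=\eta\mu$ is optimal to within a factor $O((1+p)^2)$.

\section{Conclusion}

Up to a factor of two, the stationary error of Noisy-FTRL is determined by the energy that its noise supplies, and this energy can be computed as though the gradients were exact. The separation between correlated and independent noise then follows from elementary facts about power series. The argument relies on the gradient being affine in $\btheta$, which is what makes the conditional mean follow exact gradient descent. Other convex losses would require a substitute for this step.

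\appendix

\section{Proofs for Linear Regression}

We fix the assumptions in \S\ref{app:setup}, prove the energy balance in \S\ref{app:balance}, and deduce Theorem~\ref{thm:main} in \S\ref{app:main}. The supplement in \S\ref{app:log} is not used in that proof.

\subsection{Setup, Assumptions, and Notation}\label{app:setup}

\begin{assumption}\label{asmp}
The pair $(\bx,y)$ has finite second moments, $\bH\succ\bm0$, and for some $R^2<\infty$,
\[
\E\big[\norm{\bx}^2\bx\bx^\top\big]\preceq R^2\bH,
\qquad
V:=\E\norm{\xi\bx}^2<\infty .
\]
\end{assumption}

The Gaussian model of Theorem~\ref{thm:main} satisfies this with $V=\ssgd^2\trH$ and $R^2=3\,\trH$. Indeed, in an eigenbasis of $\bH$ the matrix $\E[\norm{\bx}^2\bx\bx^\top]$ is diagonal by symmetry, with entries $\lambda_j(\trH+2\lambda_j)$.

Write $\bQ_t=\bI-\eta\bx_t\bx_t^\top$, $\bA=\E\bQ_t=\bI-\eta\bH$, and $\norm{\bu}_\bH^2=\inp{\bu}{\bH\bu}$. Optimality of $\btheta_\star$ gives $\E[\xi\bx]=\bm0$ and $F(\btheta)-F(\btheta_\star)=\frac12\norm{\btheta-\btheta_\star}_\bH^2$. The update \eqref{eq:alg} becomes
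\begin{equation}\label{eq:rec}
\btheta_{t+1}-\btheta_\star=\bQ_t(\btheta_t-\btheta_\star)+\eta\xi_t\bx_t-\eta\sum_{s=0}^t\beta_{t-s}\bw_s .
\end{equation}
Since $\bH^2\preceq\E[(\bx\bx^\top)^2]\preceq R^2\bH$, we have $L\le R^2$. Hence $|a_j|<1$ whenever $0<\eta<2/R^2$.

Multiplying a power series by $z$ preserves its norm, so the triangle inequality gives
\begin{equation}\label{eq:young}
\norm{fg}\le\Big(\sum_k|f_k|\Big)\norm g .
\end{equation}
In particular, $N(\bbeta)<\infty$ when $\bbeta\in\ell^2$ and $0<\eta<2/R^2$.

\subsection{Matching Bounds on the Asymptotic Suboptimality}\label{app:balance}

\begin{theorem}\label{thm:balance}
Under Assumption~\ref{asmp}, run \eqref{eq:alg} with $\bbeta\in\ell^2$, any noise variance $\sigma^2<\infty$, and $0<\eta<2/R^2$. Then $F_\infty(\bbeta)$ exists, does not depend on $\btheta_0$, and satisfies
\[
\frac{\eta}{4}\big(V+\sigma^2N(\bbeta)\big)
\;\le\;F_\infty(\bbeta)\;\le\;
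\frac{\eta}{4-2\eta R^2}\big(V+\sigma^2N(\bbeta)\big).
\]
\end{theorem}

\begin{proof}
We have $\norm{\bu}^2-\norm{\bQ_t\bu}^2=(2\eta-\eta^2\norm{\bx_t}^2)\inp{\bx_t}{\bu}^2$. So, for every square-integrable $\bu$ independent of $\bx_t$,
\begin{equation}\label{eq:step}
\eta(2-\eta R^2)\,\E\norm{\bu}_\bH^2
\;\le\;\E\norm{\bu}^2-\E\norm{\bQ_t\bu}^2
\;\le\;2\eta\,\E\norm{\bu}_\bH^2 .
\end{equation}

\mypar{Part 1: Reduce to the noise of a single step}
Define the response at age $k$ to the noise drawn at step $s$ by
\[
\bv^{(s)}_0=\eta\xi_s\bx_s-\eta\beta_0\bw_s,
\qquad
\bv^{(s)}_{k+1}=\bQ_{s+k+1}\bv^{(s)}_k-\eta\beta_{k+1}\bw_s .
\]
These vectors are square-integrable by \eqref{eq:step}. Induction on \eqref{eq:rec} gives
\[
\btheta_T-\btheta_\star=\bQ_{T-1}\cdots\bQ_0(\btheta_0-\btheta_\star)+\sum_{s=0}^{T-1}\bv^{(s)}_{T-1-s}.
\]
The first term tends to zero in mean square, since by \eqref{eq:step} each step multiplies its mean square by at most $1-\eta\mu(2-\eta R^2)<1$.

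Condition on all the data and noise drawn after step $s$. This fixes every $\bv^{(s')}_{k'}$ with $s'>s$. It makes $\bv^{(s)}_k$ a fixed linear function of $(\xi_s\bx_s,\bw_s)$, which still has mean zero. The terms of the sum are therefore orthogonal for the inner product $\E\inp{\cdot}{\bH\,\cdot}$. Also, $\bv^{(s)}_k$ has the same law as $\bv_k:=\bv^{(0)}_k$. Hence the limit defining $F_\infty$ exists in $[0,\infty]$, and
\begin{equation}\label{eq:sum}
2F_\infty(\bbeta)=\sum_{k=0}^\infty\E\norm{\bv_k}_\bH^2 .
\end{equation}

\mypar{Part 2: Balance the energy}
Let $\bmm_k=\E[\bv_k\mid\bw_0]$. As $\bx_{k+1}$ is independent of $(\bv_k,\bw_0)$, we have $\E[\bQ_{k+1}\bv_k\mid\bw_0]=\bA\bmm_k$. Thus $\bmm_0=-\eta\beta_0\bw_0$ and $\bmm_{k+1}=\bA\bmm_k-\eta\beta_{k+1}\bw_0$. In an orthonormal eigenbasis of $\bH$, the $j$th coordinate of $\bmm_k$ is therefore $-\eta w_{0,j}$ times the $k$th coefficient of $B/(1-a_jz)$. By the definition \eqref{eq:N},
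\begin{equation}\label{eq:mean}
\sum_{k=0}^\infty\Big(\E\norm{\bmm_k}^2-\E\norm{\bA\bmm_k}^2\Big)=\eta^2\sigma^2N(\bbeta).
\end{equation}

Let $e_k=\E\norm{\bv_k-\bmm_k}^2=\E\norm{\bv_k}^2-\E\norm{\bmm_k}^2$, so that $e_0=\eta^2V$. Given $\bw_0$, the vectors $\bv_{k+1}$ and $\bQ_{k+1}\bv_k$ differ by a constant. They thus have the same conditional variance, which gives
\[
e_{k+1}=\E\norm{\bQ_{k+1}\bv_k}^2-\E\norm{\bA\bmm_k}^2 .
\]
Summing $e_k-e_{k+1}$ over $k<n$ yields the balance
\begin{equation}\label{eq:balance}
e_n+\sum_{k<n}\Big(\E\norm{\bv_k}^2-\E\norm{\bQ_{k+1}\bv_k}^2\Big)
=\eta^2V+\sum_{k<n}\Big(\E\norm{\bmm_k}^2-\E\norm{\bA\bmm_k}^2\Big).
\end{equation}

\mypar{Part 3: Pass to the limit}
By \eqref{eq:mean}, the right side of \eqref{eq:balance} tends to $\eta^2(V+\sigma^2N(\bbeta))$. Since $e_n\ge0$, the first inequality of \eqref{eq:step} and \eqref{eq:sum} give
\[
2\eta(2-\eta R^2)\,F_\infty(\bbeta)\le\eta^2\big(V+\sigma^2N(\bbeta)\big),
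\]
which is the upper bound. In particular the series \eqref{eq:sum} converges, so $e_n\le\mu^{-1}\E\norm{\bv_n}_\bH^2\to0$. Applying the second inequality of \eqref{eq:step} in \eqref{eq:balance} now gives $4\eta F_\infty(\bbeta)\ge\eta^2(V+\sigma^2N(\bbeta))$, which is the lower bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Write $\gamma=\norm{1/B}$. Since $\eta\le1/R^2$, we have $0\le a_j<1$ and $\eta\lambda_j\le1-a_j^2\le2\eta\lambda_j$. For $\bbeta\in\ell^2$ with $\gamma<\infty$, Theorem~\ref{thm:balance} and \eqref{eq:sens} give
\begin{equation}\label{eq:two}
\frac\eta4\Big(V+\frac{G^2}{2\rho}\,\gamma^2N(\bbeta)\Big)
\le F_\infty(\bbeta)\le
\frac\eta2\Big(V+\frac{G^2}{2\rho}\,\gamma^2N(\bbeta)\Big).
\end{equation}
As $V=\ssgd^2\trH$, it remains to estimate $\gamma^2N(\bbeta)$.

\mypar{Noisy-SGD}
Here $B=1$ and $\gamma=1$. Since $\norm{1/(1-a_jz)}^2=1/(1-a_j^2)$, we get $N(\bbeta^{\mathsf{sgd}})=d$. This proves (a).

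\mypar{Lower bound}
We may assume $\beta_0\ne0$ and $\gamma<\infty$. The series $1/B$ and $B/(1-a_jz)$ have constant terms $1/\beta_0$ and $\beta_0$, so the product of their norms is at least $1$. Hence $\gamma^2N(\bbeta)\ge\sum_j(1-a_j^2)\ge\eta\,\trH$. This proves (c).

\mypar{$\nu$-Noisy-FTRL}
Put $r=1-\nu$, so that $B^2=1-rz$. The coefficients of $B$ are at most $r^t$ in absolute value, so they lie in $\ell^2$. The $t$th coefficient of $1/B$ is $r^t\prod_{k=1}^t\frac{2k-1}{2k}$. Using $\big(\frac{2k-1}{2k}\big)^2\le\frac{2k-1}{2k+1}$ and telescoping the product,
\begin{equation}\label{eq:gamma}
\gamma^2\le\sum_{t\ge0}\frac{r^{2t}}{2t+1}\le1+\sum_{t\ge1}\frac{r^t}{2t}=1+\frac12\log\frac1\nu .
\end{equation}
The hypothesis $\nu\le\eta\mu$ says that $a_j\le r$ for every $j$. Now
\[
\frac{B}{1-a_jz}=\frac{1-rz}{1-a_jz}\cdot\frac1B
=\Big(1-(r-a_j)\sum_{k\ge0}a_j^{k}z^{k+1}\Big)\cdot\frac1B .
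\]
The absolute values of the coefficients in parentheses sum to $1+\frac{r-a_j}{1-a_j}\le2$. So $\norm{B/(1-a_jz)}\le2\gamma$ by \eqref{eq:young}, and $N(\hat\bbeta^\nu)\le8\eta\gamma^2\,\trH$. Substituting this and \eqref{eq:gamma} into \eqref{eq:two},
\begin{equation}\label{eq:nu}
F_\infty(\hat\bbeta^\nu)\le\frac{\eta V}2+2\eta^2G^2\rho^{-1}\Big(1+\frac12\log\frac1\nu\Big)^2\trH .
\end{equation}
Finally, $\nu\le\eta\mu\le1/3$ implies $1+\frac12\log\frac1\nu\le\frac32\log\frac1\nu$. This proves (b).
\end{proof}

\begin{remark}[General data and general coefficients]
The bounds \eqref{eq:two} and \eqref{eq:nu} and the three estimates of $\gamma^2N$ use only Assumption~\ref{asmp} and $\eta\le1/R^2$. They therefore cover the non-Gaussian setting of \citet[Appendix~C]{cc24}, without its kurtosis constant $C_{\mathsf{kurt}}$ and without independence of $\xi$ and $\bx$. Expanding the squares in \eqref{eq:N} gives
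\[
N(\bbeta)=\sum_{j=1}^d\sum_{k,l\ge0}\beta_k\beta_l\,a_j^{|k-l|},
\]
which is the quadratic form $\inp{\bbeta}{\bm T\bbeta}$ in their bounds for general $\bbeta$. The example \eqref{eq:1d}, where $R^2=\lambda$, attains the upper bound of Theorem~\ref{thm:balance}.
\end{remark}

\subsection{A Sharper Lower Bound}\label{app:log}

For $\bbeta\in\ell^2$, let $B(e^{i\omega})$ denote its Fourier series. \citet{cc24} also express the squared sensitivity as
\[
\tilde\gamma^2=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\mathrm d\omega}{|B(e^{i\omega})|^2}.
\]
By Parseval's identity, $\tilde\gamma=\gamma_\infty(\bbeta)$ whenever the latter is finite. The integral can also be finite when $\gamma_\infty(\bbeta)$ is not, as for $B=1-2z$. We state the next bound for $\tilde\gamma$, so that it gives Theorem~\ref{thm:main}(c), up to the constant, under either definition. The Cauchy--Schwarz step is taken from their \S C.3. We apply it in each eigen-direction and keep the logarithm.

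\begin{prop}\label{prop:log}
Under Assumption~\ref{asmp}, let $0<\eta\le1/R^2$, $\bbeta\in\ell^2$, and $\sigma^2=G^2\tilde\gamma^2/(2\rho)<\infty$. Then
\[
F_\infty(\bbeta)\ge\frac{\eta V}4+\frac{\eta^2G^2}{8\pi^2\rho}\sum_{j=1}^d\lambda_j\log^2\Big(1+\frac{\pi}{\eta\lambda_j}\Big).
\]
\end{prop}

\begin{proof}
Parseval's identity, the Cauchy--Schwarz inequality, and $|1-a_je^{i\omega}|\le\eta\lambda_j+|\omega|$ give
\[
\tilde\gamma\norm{\frac{B}{1-a_jz}}
\ge\frac1{2\pi}\int_{-\pi}^\pi\frac{\mathrm d\omega}{|1-a_je^{i\omega}|}
\ge\frac1\pi\log\Big(1+\frac\pi{\eta\lambda_j}\Big).
\]
Square this, multiply by $1-a_j^2\ge\eta\lambda_j$, sum over $j$, and apply the lower bound of Theorem~\ref{thm:balance}.
\end{proof}

\end{document}
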